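# Vision-Based Cooperative Estimation of Averaged 3D Target Pose under Arbitrarily Switching Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the networked visual motion observer when the target moves and the set of cameras viewing it switches arbitrarily, with infinite total viewing time. The communication graph may switch among balanced, strongly connected digraphs. Accuracy is measured against a running average of the visible poses, which converges to the usual mean for static targets and fixed visibility. We assume that the visible orientations stay within an angle $r<\pi/2$ of a reference whose speed, normalized by the visual feedback currently available, is at most $\nu$, and that $\gamma:=\cos r-\nu>0$. Under explicit conditions on the initial estimates and on the normalized gain ratio $\kappa$, the orientation estimates achieve the averaging level $169\kappa^2/\gamma^2$. This level has no offset and is independent of the visibility pattern. Two-camera examples show that the order $\kappa^2/\gamma^2$ is optimal in the worst case, and that the conclusion can fail for every $\nu>\cos r$.

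## 1. Introduction

A network of cameras can follow an object through a region that no single camera covers, and it can reduce calibration errors by averaging over viewpoints. These two benefits interact. As the object moves, cameras gain and lose sight of it, so the collection of poses to be averaged keeps changing.

The networked visual motion observer of Hatanaka and Fujita (2013) performs the averaging in real time. It couples the observers of Fujita et al. (2007) through the synchronization law of Hatanaka et al. (2012a). For a fixed balanced digraph in which all cameras view the target, Hatanaka and Fujita bound the averaging error for static targets and, separately, the tracking error for moving ones.

Hatanaka et al. (2012b) extend the averaging theorem to undirected networks in which some cameras do not view the target. Their theorem requires static targets and a fixed set of viewing cameras, and its orientation bound has an offset that no choice of gains removes. They leave time-varying visibility open, including the choice of a performance measure.

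Related problems are better understood in vector spaces. Consensus filters with active and passive agents are studied by Peterson et al. (2015) and by Chung and Kia (2020), whose switching error is bounded through an average dwell time. Kim et al. (2016) and Lee and Shim (2020) show that agents under strong linear coupling follow their averaged, or *blended*, dynamics when those dynamics are suitably stable. On $SO(3)$, other protocols have been designed for exact minimization of a fixed objective (Kraisler et al., 2023; Wang and Ren, 2026). These results do not cover the present observer under switching visibility. Its coupling is nonlinear, its local objectives are not convex on the relevant region, and its blended dynamics stop contracting whenever the target is hidden.

In this paper we prove an averaging theorem for the unmodified observer under time-varying visibility. We use the blended dynamics as the benchmark and bound their distance from the ordinary mean. The theorem needs no dwell time and no bound on the length of occlusions. It allows switching balanced, strongly connected digraphs, and it allows target rotation up to a speed threshold tied to the visibility. For a small gain ratio and suitable initial estimates, the level has the optimal worst-case order, and the speed threshold cannot be raised. In the setting of Hatanaka et al. (2012b), the theorem removes the offset and enlarges the admissible spread of target orientations from about $41^\circ$ to any angle below $90^\circ$.

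## 2. Problem Statement

### 2.1 Situation under Consideration

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the cameras, and let $\mathcal V_f(t)\subseteq\mathcal V$ be those viewing the target at time $t$. This set may be empty. Its indicators $\delta_i(t)\in\{0,1\}$ are only assumed to be measurable. We write
$$\mu(t):=|\mathcal V_f(t)|/n .$$

Because of calibration errors, the image of camera $i\in\mathcal V_f(t)$ corresponds to its own target pose $g_{wo_i}=(p_{o_i},R_{o_i})\in SE(3)$ in the world frame. These poses are measurable, locally bounded functions of time. Differential equations and inequalities are understood almost everywhere.

### 2.2 Communication Model

Camera $i$ receives data from its neighbors $\mathcal N_i(t)$ in a digraph $G(t)$ that depends measurably on $t$. The Laplacian is given by $(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$.

**Assumption 1.** For every $t$, the digraph $G(t)$ is balanced and strongly connected.

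We fix $\lambda>0$ such that $x^TL(t)x\ge\lambda|x|^2$ for all $t$ and all $x\perp\mathbf 1$. Such a number exists because there are finitely many digraphs on $\mathcal V$. For a fixed undirected graph, one may take the algebraic connectivity.

### 2.3 Average on SE(3)

Let $\angle(R,R')\in[0,\pi]$ be the rotation angle of $R^TR'$, and let $\phi(R):=\operatorname{tr}(I_3-R)$. Then
$$\operatorname{dist}(R,R'):=\phi(R^TR')^{1/2}=\|R-R'\|_F/\sqrt2=2\sin\big(\angle(R,R')/2\big)$$
is a metric. When $\mathcal V_f(t)\ne\emptyset$, the *instantaneous average* $g^*=(p^*,R^*)$ is the mean of Moakher (2002):
$$p^*=\frac1{|\mathcal V_f|}\sum_{i\in\mathcal V_f}p_{o_i},\qquad R^*=\arg\min_{R\in SO(3)}\sum_{i\in\mathcal V_f}\phi(R^TR_{o_i}).$$

## 3. Networked Visual Motion Observer

### 3.1 Review of Previous Works

Let $(p_i,R_i)$ be the estimate of camera $i$, expressed in the world frame. With $\operatorname{sk}(M):=(M-M^T)/2$ and gains $k_e,k_s>0$, the observer of Hatanaka et al. (2012b) is
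$$
\begin{aligned}
\dot p_i&=k_e\delta_i(p_{o_i}-p_i)+k_s\sum_{j\in\mathcal N_i}(p_j-p_i),\\
\dot R_i&=R_i\Big(k_e\delta_i\operatorname{sk}(R_i^TR_{o_i})+k_s\sum_{j\in\mathcal N_i}\operatorname{sk}(R_i^TR_j)\Big).
\end{aligned}\tag{1}
$$
As in their analysis, the pose error is taken to be reconstructed exactly from the image. We use the parameters
$$k:=k_e/k_s,\qquad \kappa:=k/\lambda,\qquad \ell:=1+\ln n .$$

Their theorem concerns static targets, a fixed set $\mathcal V_f$ and a fixed connected undirected graph. Let $\phi_m:=\max_{i\in\mathcal V_f}\phi(R^{*T}R_{o_i})$ and $\zeta>\phi_m$. Suppose that $\beta:=1-\sqrt{2\zeta}>0$ and that $\angle(R^*,R_i(0))<\pi/2$ for all $i$. For each $\epsilon\in(0,1)$, a sufficiently small $k$ then gives the averaging level $\epsilon$ for positions and $1-(1-\epsilon)\beta$ for orientations. The latter always exceeds $\sqrt{2\phi_m}$.

### 3.2 Running Average under Time-Varying Visibility

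The average $g^*$ generally jumps when $\mathcal V_f$ switches, whereas the estimates are continuous. No choice of gains can therefore make the error from $g^*$ uniformly small. We instead compare the estimates with the *running average* $g_c=(p_c,R_c)$, defined by
$$\dot p_c=\frac{k_e}{n}\sum_{i\in\mathcal V_f(t)}(p_{o_i}-p_c),\qquad
\dot R_c=\frac{k_e}{n}R_c\sum_{i\in\mathcal V_f(t)}\operatorname{sk}(R_c^TR_{o_i}).\tag{2}$$

System (2) is a single visual motion observer with access to all the images. It is the analogue of the blended dynamics of Kim et al. (2016) and Lee and Shim (2020), and it depends neither on $k_s$ nor on the graph. Its position is a mean of the past measurements, discounted exponentially in the accumulated viewing time
$$s(t):=k_e\int_0^t\mu(\tau)\,d\tau .$$

## 4. Averaging Performance

The analysis uses the following assumption.

**Assumption 2.**

(i) $s(t)\to\infty$ as $t\to\infty$.

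(ii) There are $r\in[0,\pi/2)$, $\nu\ge0$ and a Lipschitz curve $Q(t)\in SO(3)$ with angular speed at most $\nu k_e\mu(t)$, such that $\angle(Q(t),R_{o_i}(t))\le r$ for all $t$ and all $i\in\mathcal V_f(t)$.

(iii) $\gamma:=\cos r-\nu>0$.

Without item (i), even $p_c$ does not forget its initial value. The cameras need not know $Q$. If the target orientations move arbitrarily inside a fixed ball of radius $r$, we may take $\nu=0$.

Unbounded rotation is also covered. Suppose that the true orientation $R_o$ has angular speed at most $\bar\omega$, that $\angle(R_o,R_{o_i})\le r_0$, and that $\mu$ has mean at least $\bar\mu>0$ on each interval $[jT,(j+1)T]$. Let $Q=R_o(0)$ on the first interval. On each later interval, let $Q$ replay the motion of $R_o$ over the preceding one, with a clock running proportionally to $\mu$. If $r_0+2\bar\omega T<\pi/2$, item (ii) holds with $r=r_0+2\bar\omega T$ and $\nu=\bar\omega/(k_e\bar\mu)$. Item (iii) then holds for large $k_e$.

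### 4.1 Definition of Approximate Averaging

We always start (2) with $\angle(Q(0),R_c(0))<\pi/2$. The first lemma shows that the initial value is otherwise immaterial. It also relates $R_c$ to ordinary means under slow and fast switching.

**Lemma 1.** Under Assumption 2, the following statements hold.

(a) The distance between any two running averages tends to zero.

(b) Let $R_c(0)=Q(0)$. Suppose that on $[t_0,t]$ the set $\mathcal V_f$ is nonempty and $R^*$ is Lipschitz with angular speed at most $\nu^*k_e\mu$, where $\nu^*<\gamma$. Then
$$\operatorname{dist}(R_c(t),R^*(t))\le\frac{2\nu^*}{\gamma}+\frac4{\gamma^2}e^{-(\gamma-\nu^*)(s(t)-s(t_0))}.$$

(c) Let the targets be static and $\nu=0$. Suppose that weights $w_i\ge0$ with sum one satisfy
$$\Big|\int_0^t\big(\delta_i-w_i|\mathcal V_f|\big)\,d\tau\Big|\le B<\gamma/k_e\quad\text{for all }i,t.$$
Then the minimizer $R_w$ of $\sum_iw_i\phi(R^TR_{o_i})$ satisfies $\limsup_{t\to\infty}\operatorname{dist}(R_c,R_w)\le3k_eB/\gamma$.

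*Proof.* See Appendix B.

For $T$-periodic visibility, one may take $B=T$ in (c), with $w_i$ the share of the viewing time that belongs to camera $i$.

We measure the spread of the visible targets by
$$\sigma_p^2:=\limsup_{t\to\infty}\frac1{|\mathcal V_f|}\sum_{i\in\mathcal V_f}|p_{o_i}-p_c|^2,\qquad
\sigma_R^2:=\limsup_{t\to\infty}\frac1{|\mathcal V_f|}\sum_{i\in\mathcal V_f}\phi(R_c^TR_{o_i}),$$
where an empty mean is zero.

**Definition 1.** The position estimates and the orientation estimates achieve *$\varepsilon$-level averaging performance* if, respectively,
$$\limsup_{t\to\infty}\frac1n\sum_{i\in\mathcal V}|p_i-p_c|^2\le\varepsilon\sigma_p^2,\qquad
\limsup_{t\to\infty}\frac1n\sum_{i\in\mathcal V}\phi(R_c^TR_i)\le\varepsilon\sigma_R^2 .$$

For static targets and fixed $\mathcal V_f$, equation (2) and Lemma 1 give $g_c\to g^*$. If the spreads are nonzero, level $\varepsilon$ in Definition 1 then implies every level larger than $\varepsilon$ in the sense of Hatanaka et al. (2012b).

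### 4.2 Averaging Performance Analysis

We consider initial estimates satisfying
$$\cos\angle(Q(0),R_i(0))>\nu\kappa\ell\qquad\text{for all } i\in\mathcal V.\tag{3}$$
For $\nu=0$, this is the whole open ball of radius $\pi/2$. The next lemma shows that no estimate loses the target, even if its camera never views it.

**Lemma 2.** Suppose that Assumptions 1 and 2 and (3) hold, and that $\gamma>2\nu\kappa\ell$. Then, for every $i$, we have $\angle(Q,R_i)<\pi/2$ at all times and
$$\liminf_{t\to\infty}\cos\angle(Q,R_i)\ge\gamma-2\nu\kappa\ell .$$

*Proof.* See Appendix C.

Two estimates in this ball can still be almost a half turn apart, where their coupling nearly vanishes. The following lemma excludes such configurations at large times.

**Lemma 3.** Suppose that Assumptions 1 and 2 and (3) hold, and that $\kappa\ell\le\gamma/500$. Then $\cos(\angle(R_i,R_j)/2)>5/6$ for all $i,j$ and all sufficiently large $t$.

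*Proof.* See Appendix C.

The main result is the following.

**Theorem 1.** Let the estimates evolve according to (1), under Assumptions 1 and 2.

(a) If $\kappa\le1$, the position estimates achieve $8\kappa^2$-level averaging performance from every initial value.

(b) If (3) holds and $\kappa\ell\le\gamma/500$, the orientation estimates achieve $\varepsilon_R$-level averaging performance with
$$\varepsilon_R=\frac{169\,\kappa^2}{\gamma^2}.$$
When $\gamma-2\nu\kappa\ell>5/6$, the gain condition may be replaced by $\kappa\le\gamma/50$.

*Proof.* See Appendix D.

No switching rate, occlusion length or minimal number of viewing cameras appears in these levels. When $\nu=0$, one choice of gains serves every visibility pattern with infinite viewing time.

In the setting of Section 3.1, take $Q=R^*$ and $\nu=0$, so that $\gamma=1-\phi_m/2$. Condition (3) is then the initial condition of the earlier theorem. The requirement $\phi_m<1/2$ is relaxed to $\phi_m<2$, and the orientation level tends to zero with $k$.

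Theorem 1 also controls the error from the instantaneous average. On any interval as in Lemma 1(b), the triangle inequality gives
$$\Big(\frac1n\sum_i\phi(R^{*T}R_i)\Big)^{1/2}\le\frac{13\kappa\sigma_R+2\nu^*}{\gamma}+\frac4{\gamma^2}e^{-(\gamma-\nu^*)(s(t)-s(t_0))}+o(1),$$
where $o(1)\to0$ as $t\to\infty$, independently of $t_0$. This separates the errors due to finite coupling, to target motion and to the latest switch. Under the hypotheses of Lemma 1(c), the ultimate root mean square distance from $R_w$ is likewise at most $(13\kappa\sigma_R+3k_eB)/\gamma$.

## 5. Verification of Sharpness through Examples

We test Theorem 1 analytically on two cameras joined by an undirected edge, for which $\lambda=2$.

If both cameras view static targets at positions $\pm p\neq0$, the estimates converge to $\pm\kappa p/(1+\kappa)$. The best position level is then $\kappa^2/(1+\kappa)^2$, so part (a) has the correct order. For orientations, the factor $\gamma^{-2}$ is needed as well.

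**Proposition 1.** There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,1)$ and $\kappa\le\gamma/4$, there is a two-camera example with static targets, satisfying Assumptions 1 and 2 with $\nu=0$ and satisfying (3), in which no orientation level below $c\kappa^2/\gamma^2$ is achieved.

*Proof.* See Appendix E.

The speed threshold in Assumption 2(iii) cannot be raised either.

**Proposition 2.** For every $r\in[0,\pi/2)$ and $\nu>\cos r$, there are $\varepsilon_0>0$ and a two-camera example satisfying Assumptions 1, 2(i) and 2(ii), with $R_i(0)=Q(0)$, such that the following hold for all sufficiently small $\kappa$.

(a) Each estimate satisfies $\angle(R_i,R^*)=\pi$ at arbitrarily large times.

(b) For some running average, no orientation level below $\varepsilon_0$ is achieved.

*Proof.* See Appendix E.

## 6. Conclusion

We have bounded the averaging error of the networked visual motion observer, relative to the running average, under arbitrary visibility with infinite viewing time and switching balanced, strongly connected digraphs. For $\nu<\cos r$, a small gain ratio and initial estimates satisfying (3), the worst-case orientation level has order $\kappa^2/\gamma^2$.

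The numerical constants have not been optimized. We have not settled the borderline case $\nu=\cos r$, nor whether the factor $\ln n$ in the hypotheses is necessary.

## Appendix A. Preliminaries

In all appendices, time is rescaled so that $k_e=1$ and $k_s=1/k$. We write
$$\langle x\rangle:=\frac1n\sum_ix_i,\qquad \operatorname{var}(x):=\langle|x-\langle x\rangle|^2\rangle,\qquad \mathcal L:=L/k,\qquad D:=\operatorname{diag}(\delta_i).$$
Vector inequalities are componentwise.

### A.1 Linear estimates

For $x_i$ in any Euclidean space, balance and the definition of $\lambda$ give
$$\langle x\cdot\mathcal Lx\rangle=\frac1{2kn}\sum_i\sum_{j\in\mathcal N_i}|x_i-x_j|^2\ge\frac{\operatorname{var}(x)}\kappa .\tag{4}$$
The transition matrix $\Phi$ of $\dot x=-\mathcal Lx$ is doubly stochastic, and (4) implies
$$\|\Phi(t,\tau)-\mathbf 1\mathbf 1^T/n\|_2\le e^{-(t-\tau)/\kappa}.\tag{5}$$
Since $\mu|\langle x\rangle|^2\le2\langle\delta|x|^2\rangle+2\operatorname{var}(x)$, we also have
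$$\mu\langle|x|^2\rangle\le2\langle\delta|x|^2\rangle+3\operatorname{var}(x).\tag{6}$$
Finally, Assumption 2(i) yields the following comparison rule for any constant $c>0$:
$$\dot V\le c\mu\,(\bar V(t)-V)\ \text{ for large }t\quad\Longrightarrow\quad\limsup V\le\limsup\bar V.\tag{7}$$

### A.2 Quaternion form

Represent $Q^TR_i$, $Q^TR_c$ and $Q^TR_{o_i}$ by unit quaternions $q_i,q_c,y_i\in\mathbb R^4$. We choose $q_i$ and $q_c$ continuous, with positive scalar part at $t=0$. For $i\in\mathcal V_f$, we choose $y_i$ with positive scalar part. Two rotations represented by $q$ and $y$ have squared distance $4(1-(q\cdot y)^2)$.

For unit vectors $q,y$, put
$$f_y(q):=\big(yy^T-(y\cdot q)^2I\big)q,\qquad \Pi_y:=I-yy^T .$$
Then $q\cdot f_y(q)=0$ and $|f_y(q)|\le\min\{1/2,|\Pi_yq|\}$.

A rotation with quaternion $(c,w)$ has skew part $2c\hat w$, where $\hat wx=w\times x$. Hence the orientation equations in (1) and (2) become
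$$\dot q_i=\Theta q_i+\delta_if_{y_i}(q_i)+\frac1k\sum_{j\in\mathcal N_i}f_{q_j}(q_i),\tag{8}$$
$$\dot q_c=\Theta q_c+\langle\delta f_y(q_c)\rangle=\big(A-(q_c^TNq_c)I\big)q_c .\tag{9}$$
Here $N:=\langle\delta\,yy^T\rangle$ and $A:=N+\Theta$. The matrix $\Theta$ is left quaternion multiplication by $-\omega/2$, where $\omega$ is the body angular velocity of $Q$. It is skew-symmetric, with $\|\Theta\|_2\le\nu\mu/2$.

Equation (9) is the flow of Oja (1982) with a time-varying matrix; see also Ohki (2026).

For $x=(x_0,x')\in\mathbb R\times\mathbb R^3$, define
$$[x,y]:=x_0y_0-x'\cdot y',\qquad h(x):=[x,x],\qquad\mathcal C:=\{x:x_0>|x'|\}.$$
For a unit quaternion, $h$ is the cosine of the rotation angle. In particular, $y_i\in\mathcal C$ and $h(y_i)\ge\cos r$ for $i\in\mathcal V_f$.

We need three elementary facts.

First, for unit vectors $x,y\in\mathcal C$, both $x\cdot y$ and $[x,y]$ lie in $(0,1]$, and
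$$(x\cdot y)[x,y]=x_0^2y_0^2-(x'\cdot y')^2\ge x_0^2+y_0^2-1=\tfrac12\big(h(x)+h(y)\big).\tag{10}$$

Second, let $m$ be a convex combination of unit vectors in $\mathcal C$ with $h\ge h_*$. Then
$$|u-m|<h_*/2\quad\Longrightarrow\quad u\in\mathcal C.\tag{11}$$
Indeed, $x_0-|x'|$ is concave and $\sqrt2$-Lipschitz, and it is at least $h(x)/\sqrt2$ on unit vectors in $\mathcal C$.

Third, let $P$ be a symmetric positive semidefinite $4\times4$ matrix of trace one, and let $h_P(q):=2q^TPq-1$. For unit vectors $q,y$,
$$\nabla h_P(q)\cdot f_y(q)\ge h_P(y)-h_P(q)+2\big(1-(q\cdot y)^2\big)h_P(q).\tag{12}$$
Both sides are affine in $P$, so it suffices to take $P=pp^T$ with $|p|=1$. Put $a=p\cdot q$, $b=p\cdot y$ and $c=q\cdot y$. The left side minus the right side is then $2(1+2abc-a^2-b^2-c^2)$, which is twice the Gram determinant of $p,q,y$.

Inequality (12) is a quaternion form of the trace inequality of Hatanaka et al. (2012a). On unit vectors, $h=h_P$ for $P=e_0e_0^T$, where $e_0=(1,0,0,0)$.

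## Appendix B. Proof of Lemma 1

By (9) and (12), $\frac{d}{dt}h(q_c)\ge\mu(\gamma-h(q_c))$ as long as $h(q_c)\ge0$. Thus $q_c$ stays in $\mathcal C$. If $R_c(0)=Q(0)$, then $h(q_c)\ge\gamma$ at all times.

The key step is a perturbation bound for (9). It uses the idea of Birkhoff (1957) that cone-preserving linear maps contract the Hilbert metric, which on $\mathcal C$ is the hyperbolic metric up to a constant factor. Its conclusion resembles the static eigenvector bound of Davis and Kahan (1970). We write $\sin(x,u)$ for the sine of the Euclidean angle between $x$ and $u$.

**Lemma 4.** Suppose that Assumption 2 holds. Let $u$ be a Lipschitz curve in $\mathcal C$ on $[t_0,t]$ such that
$$\dot u=(A-\alpha I)u+F,\qquad|F|\le\epsilon\mu|u|,\qquad0\le\epsilon<\gamma/2,$$
for a bounded scalar function $\alpha$. Let $h_0$ be the value of $h(q_c)h(u/|u|)$ at $t_0$. Then
$$\sin(q_c(t),u(t))\le\frac{\epsilon}{\gamma-\epsilon}+\frac2{h_0}e^{-(\gamma-2\epsilon)(s(t)-s(t_0))}.$$

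*Proof.* If $[v,v]=0$ and $y$ is a unit vector, then
$$[v,yy^Tv]=v_0^2y_0^2-(v'\cdot y')^2\ge\tfrac12|v|^2h(y).$$
Together with $\|\Theta\|_2\le\nu\mu/2$, this gives
$$[v,Av]\ge\tfrac12\gamma\mu|v|^2\qquad\text{whenever }[v,v]=0.\tag{13}$$

Put $x=q_c/\sqrt{h(q_c)}$, $z=u/\sqrt{h(u)}$ and $\tilde F=F/\sqrt{h(u)}$. Then
$$\dot x=Ax-[x,Ax]x,\qquad\dot z=Az+\tilde F-[z,Az+\tilde F]z .$$
The hyperbolic distance $d$, defined by $\cosh d=[x,z]$, is Lipschitz in time. Where $d>0$, write
$$x=z\cosh d+v\sinh d,\qquad[z,v]=0,\qquad[v,v]=-1 .$$
The vectors $v_\pm=z\pm v$ satisfy $[v_\pm,v_\pm]=0$. Moreover, $z=(v_++v_-)/2$ and $x=(e^dv_++e^{-d}v_-)/2$. Substitute these expressions into
$$\frac d{dt}\cosh d=[Ax,z]+[x,Az]-\big([x,Ax]+[z,Az]\big)\cosh d+[v,\tilde F]\sinh d .$$
The mixed terms in $v_+$ and $v_-$ cancel, leaving
$$\dot d=-\tfrac12\big(e^d[v_+,Av_+]+e^{-d}[v_-,Av_-]\big)\sinh d+[v,\tilde F].$$
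By (13) and $|v_+|^2+|v_-|^2\ge4|z||v|$,
$$\dot d\le\mu|z||v|\Big(\epsilon-\frac\gamma2(1-e^{-2d})\Big).$$

Let $X=e^{2d}$ and $X_*=\gamma/(\gamma-2\epsilon)$. Since $|z|,|v|\ge1$, we obtain $\dot X\le-\mu(\gamma-2\epsilon)(X-X_*)$ wherever $X>X_*$. Also, $X(t_0)\le4\cosh^2d(t_0)\le4/h_0$. Therefore
$$X(t)\le X_*+\frac4{h_0}e^{-(\gamma-2\epsilon)(s(t)-s(t_0))}.$$

By (10) and the arithmetic–geometric mean inequality, the cosine of the angle between $q_c$ and $u$ is at least $1/\cosh d$. Hence
$$\sin(q_c,u)\le\tanh d=\frac{X-1}{X+1}.$$
This function of $X$ is increasing, has slope at most $1/2$ for $X\ge1$, and equals $\epsilon/(\gamma-\epsilon)$ at $X_*$. The claim follows. ∎

We now prove Lemma 1.

**(a)** For orientations, apply Lemma 4 with $\epsilon=0$. Position differences decay like $e^{-s(t)}$.

For (b) and (c), we first locate weighted means of the visible targets. Such a mean is represented by a top eigenvector $q_w$ of $N_w=\sum_iw_iy_iy_i^T$ (Markley et al., 2007), because its cost at $q$ is $4(1-q^TN_wq)$. We have $\operatorname{tr}N_w=1$ and $e_0^TN_we_0>1/2$. Thus the top eigenvalue is simple, and $q_w$ is not orthogonal to $e_0$.

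We may therefore take $q_w=\lim_jN_w^je_0/|N_w^je_0|$. For $j\ge1$, the vector $N_w^je_0$ is a nonnegative combination of the $y_i$. It lies in the closed convex cone $\{|x'|\le x_0\tan(r/2)\}$, so $q_w\in\mathcal C$ and $h(q_w)\ge\cos r\ge\gamma$.

**(b)** Let $u$ represent $Q^TR^*$. Then $Nu=\alpha u$ for a scalar $\alpha\in[0,1]$, and $|\dot u-\Theta u|\le\nu^*\mu/2$. Apply Lemma 4 with $\epsilon=\nu^*/2$ and $h_0\ge\gamma^2$, and use $\operatorname{dist}(R_c,R^*)=2\sin(q_c,u)$.

**(c)** Here $\Theta=0$. Every camera with $w_i>0$ views the target at some time, by Assumption 2(i) and the hypothesis on $B$. Thus the preceding description of $q_w$ applies.

Put $\xi(t)=\int_0^t\langle\delta f_y(q_w)\rangle\,d\tau$. Since $\sum_iw_if_{y_i}(q_w)=0$, the hypothesis gives $|\xi|\le\epsilon:=B/2<\gamma/2$ in rescaled time. By (11), $u:=q_w+\xi\in\mathcal C$. Moreover, $\xi\perp q_w$, so $|u|\ge1$.

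With $\alpha=q_w^TNq_w$, we have
$$\dot u=(N-\alpha I)u-(N-\alpha I)\xi,\qquad\|N-\alpha I\|_2\le\mu .$$
Lemma 4 and the triangle inequality give
$$\limsup\sin(q_c,q_w)\le\epsilon+\frac\epsilon{\gamma-\epsilon}\le\frac{3\epsilon}\gamma .$$
Returning to the original time replaces $B$ by $k_eB$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

### C.1 Proof of Lemma 2

Let $\mathbf h=(h(q_i))_i$. As long as $\mathbf h\ge0$, (8) and (12) give
$$\dot{\mathbf h}\ge-\mathcal L\mathbf h+D(\mathbf 1\cos r-\mathbf h)-\nu\mu\mathbf 1 .$$
The last term acts on every camera, whereas only viewing cameras can compensate for it. To transfer it to those cameras, let
$$\dot z=-\mathcal Lz+\delta-\mu\mathbf 1,\qquad z(0)=0 .$$
The forcing has mean zero and entries of modulus at most one. Stochasticity of $\Phi$ and (5) yield
$$\|z\|_\infty\le\int_0^\infty\min\{1,\sqrt n\,e^{-\tau/\kappa}\}\,d\tau\le\kappa\ell .$$

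Put $b_0=\nu\kappa\ell$ and $w=\mathbf h-\nu z-(\gamma-b_0)\mathbf 1$. Then
$$\dot w\ge-\mathcal Lw+D(\gamma\mathbf 1-\mathbf h)\ge-(\mathcal L+D)w .$$
The transition matrix $\Psi$ of $-(\mathcal L+D)$ is nonnegative, with row sums at most one. Hence $w(t)\ge\Psi(t,0)w(0)$, and
$$h(q_i(t))\ge\min\Big\{\gamma-2b_0,\ \min_jh(q_j(0))-b_0\Big\}>0 .$$
By continuity, these inequalities hold for all $t$.

By (4) and (6), $\langle x\cdot(\mathcal L+D)x\rangle\ge\mu\langle|x|^2\rangle/\max\{2,3\kappa\}$. Assumption 2(i) thus gives $\Psi(t,0)\to0$. Therefore $\liminf w_i\ge0$, and $\liminf h(q_i)\ge\gamma-2b_0$. ∎

### C.2 Proof of Lemma 3

Write $c_{ij}=q_i\cdot q_j$, which is positive by Lemma 2. Define
$$H(t):=\max_P\min_ih_P(q_i(t)),$$
where $P$ ranges over the positive semidefinite matrices of trace one. By Lemma 2, we have $0.9\gamma\le H\le1$ for large $t$, and we consider only such times. The top eigenvalue of $q_iq_i^T+q_jq_j^T$ is $1+c_{ij}$, so $c_{ij}\ge H$. It suffices to show that eventually $H>5/6$.

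*Step 1: a differential inequality.* Transport any such $P$ by $\dot P=\Theta P-P\Theta$, which preserves its spectrum, and put $b_i=h_P(q_i)$. The terms in $\Theta$ cancel in $\dot b_i$. The visual term $2\delta_iq_i^T(2P-I)f_{y_i}(q_i)$ has modulus at most one. Thus (12) gives
$$\dot b_i\ge-(\mathcal Lb)_i+\eta_ib_i-1,\qquad\eta_i:=\frac2k\sum_{j\in\mathcal N_i}(1-c_{ij}^2).\tag{14}$$
In particular, $\min_ib_i$ decreases at rate at most one while it is positive.

Let $M=\langle qq^T\rangle$ and $Y=1-\|M\|_F^2$. Applying (4) to the matrices $q_iq_i^T$ gives
$$\langle\eta\rangle\ge2Y/\kappa.\tag{15}$$

Set $T_1=25\kappa$ and $T_2=\kappa\ln(100n)$. Since $\ell\ge1+\ln2$,
$$T_1+2T_2\le22\kappa\ell\le0.044\gamma<0.05H .$$
By (5), every entry of $\Phi(t_1+T_2,t_1)$ is at least $0.99/n$. If $\min_ib_i(t_1)>T_2$, then (14) yields
$$b(t_1+T_2)\ge\Phi(t_1+T_2,t_1)\big(b(t_1)-T_2\mathbf 1\big)\ge0.99\big(\langle b(t_1)\rangle-T_2\big)\mathbf 1.\tag{16}$$

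*Step 2: growth of $H$.* Choose $P$ optimal at time $t_0$, and let $a=0.95H(t_0)$. On $[t_0,t_0+T_1]$, we have
$$b_i\ge H(t_0)-T_1\ge a+2T_2 .$$

Suppose first that $Y>0.02$ throughout this interval, and put $t_1=t_0+T_1$. Averaging (14) over $i$ and using (15) gives
$$\langle b(t_1)\rangle\ge2\big(H(t_0)-T_1\big)\ge2a+T_2 .$$

Otherwise, choose $t_1$ in the interval with $Y(t_1)\le0.02$. At that time, replace $P$ by $(P+aM)/(1+a)$. Since $h_M(q_i)\ge-1$ and $\langle h_M(q)\rangle=1-2Y\ge0.96$, the new values satisfy
$$b_i(t_1)\ge\frac{2T_2}{1+a}>T_2,\qquad\langle b(t_1)\rangle\ge\frac{1.96a}{1+a}+T_2 .$$

In both cases, (16) gives
$$H(t_1+T_2)\ge\frac{0.99\cdot1.96\,a}{1+a}\ge\frac{1.843H(t_0)}{1+0.95H(t_0)}.$$

*Step 3: iteration.* The map $H\mapsto1.843H/(1+0.95H)$ is increasing. Its iterates from any positive value converge to $0.843/0.95>0.887$. Each application of Step 2 lasts between $T_2$ and $0.044$. Within it, $H$ stays above its starting value minus $0.044$. Hence $\liminf H\ge0.843>5/6$. ∎

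## Appendix D. Proof of Theorem 1

### D.1 Orientation estimates

Under either set of gain conditions, $\kappa\le\gamma/50$ and, for all large $t$,
$$q_i\in\mathcal C,\qquad h(q_i)\ge\gamma/2,\qquad c_{ij}\ge5/6\quad\text{for all }i,j.\tag{17}$$
For the first set, this follows from Lemmas 2 and 3. For the second, it follows from Lemma 2 and (10).

Define
$$m=\langle q\rangle,\qquad Z=\operatorname{var}(q)=1-|m|^2,\qquad E=\limsup|\Pi_{q_c}m|,\qquad\sigma=\sigma_R/2 .$$
Fix $\bar\sigma>\sigma+E$, and put $\varrho=2\kappa\min\{\bar\sigma,1/2\}$, so that $0<\varrho\le\kappa$. We have $|f_{y_i}(q_i)|\le1/2$ and
$$|f_{y_i}(q_i)|\le|\Pi_{y_i}q_c|+|\Pi_{q_c}m|+|q_i-m| .$$
Consequently, for large $t$,
$$\langle\delta|f_y(q)|^2\rangle^{1/2}\le\frac\varrho{2\kappa}\sqrt\mu+\sqrt Z.\tag{18}$$
Choose $t_0$ so that (17) and (18) hold for $t\ge t_0$.

*Step 1: disagreement is generated only while the target is seen.* By balance, the mean of the coupling terms in (8) is
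$$C=\frac1{kn}\sum_i\sum_{j\in\mathcal N_i}(1-c_{ij})\big((1+c_{ij})q_i-q_j\big).$$
Put
$$\Gamma:=\frac\kappa{kn}\sum_i\sum_{j\in\mathcal N_i}(1-c_{ij}).$$
Then $\Gamma\ge Z$ by (4). The vector $(1+c_{ij})q_i-q_j$ has squared norm $2-c_{ij}^2$. By (17), its inner product with $m$ is at least $\frac{11}6\cdot\frac56-1=\frac{19}{36}$. Thus
$$|C|\le\frac{\sqrt2\,\Gamma}\kappa,\qquad m\cdot C\ge\frac{19\,\Gamma}{36\,\kappa}.\tag{19}$$

Using $q_i\cdot f_{y_i}(q_i)=0$, (18), (19) and $\kappa\le1/36$, we find
$$
\begin{aligned}
\tfrac12\dot Z&=\langle\delta(q-m)\cdot f_y(q)\rangle-m\cdot C\\
&\le\frac\varrho{2\kappa}\sqrt{\mu Z}+Z-\frac{19\,\Gamma}{36\,\kappa}
\le\frac{\varrho\sqrt{\mu\Gamma}-\Gamma}{2\kappa}.
\end{aligned}
$$
It follows that
$$2\kappa\dot Z\le\mu\varrho^2-\Gamma .\tag{20}$$
Since $\Gamma\ge\mu Z$, rule (7) gives $\limsup Z\le\varrho^2$.

*Step 2: the mean approximately solves (9).* With $\alpha=\langle\delta(y\cdot q)^2\rangle\ge0$, averaging (8) gives
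$$\dot m=(A-\alpha I)m+F,\qquad F=\big\langle\delta\big(yy^T-(y\cdot q)^2I\big)(q-m)\big\rangle+C .$$
Each matrix $y_iy_i^T-(y_i\cdot q_i)^2I$ has norm at most one. By (19), $\varrho\le\kappa$ and (20),
$$|F|\le\sqrt{\mu\Gamma}+\frac{\sqrt2\,\Gamma}\kappa\le\frac{\mu\varrho}2+\frac{2\Gamma}\varrho\le\frac52\mu\varrho-\frac{4\kappa}\varrho\dot Z.\tag{21}$$

*Step 3: the residual is made proportional to the visibility.* Lemma 4 does not apply to $m$ directly, because $F$ need not vanish when $\mu=0$. Define a correction by
$$\dot\xi=\big(A-(\alpha+6\mu)I\big)\xi+F,\qquad\xi(t_0)=0 .$$
Since $\xi^TA\xi\le\mu|\xi|^2$, we have $\frac d{dt}|\xi|\le-5\mu|\xi|+|F|$. By (21), the function $V=|\xi|+4\kappa Z/\varrho$ satisfies
$$\dot V\le5\mu\Big(\frac\varrho2+\frac{4\kappa Z}\varrho-V\Big).$$
Rule (7) gives $\limsup|\xi|\le(1/2+4\kappa)\varrho<0.6\varrho$.

Let $u=m-\xi$. For large $t$, we have $|\xi|\le0.6\varrho\le0.012\gamma$. Hence $u\in\mathcal C$ by (11) and (17), and $0.98\le|u|\le1.02$. Furthermore,
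$$\dot u=(A-\alpha I)u+6\mu\xi,\qquad|6\mu\xi|\le3.7\varrho\,\mu|u| .$$
Lemma 4 with $\epsilon=3.7\varrho\le0.074\gamma$ gives $\limsup\sin(q_c,u)\le4\varrho/\gamma$. Therefore
$$E\le0.6\varrho+1.02\cdot\frac{4\varrho}\gamma\le\frac{5\varrho}\gamma\le\frac{10\kappa\bar\sigma}\gamma\le\frac{\bar\sigma}5 .$$

*Step 4: conclusion.* Letting $\bar\sigma\downarrow\sigma+E$ yields $\sigma+E\le5\sigma/4$. Hence
$$E\le12.5\,\kappa\sigma/\gamma,\qquad\limsup Z\le(2.5\,\kappa\sigma)^2 .$$
Finally,
$$\frac1n\sum_i\phi(R_c^TR_i)=4\langle|\Pi_{q_c}q|^2\rangle\le4\big(|\Pi_{q_c}m|^2+Z\big).$$
Its upper limit is at most $162.5\,\kappa^2\sigma_R^2/\gamma^2$, which proves (b).

### D.2 Position estimates

We may assume that $\sigma_p<\infty$. Fix $\bar\sigma>\sigma_p$, put $a_i=\delta_i(p_{o_i}-p_c)$, and let
$$\dot z_i=-(\mathcal Lz)_i+a_i-\langle a\rangle,\qquad z(0)=0 .$$
Then $\langle z\rangle=0$. By (4), $X=\langle|z|^2\rangle$ satisfies $\frac12\dot X\le-X/\kappa+\bar\sigma\sqrt{\mu X}$ for large $t$. Thus
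$$\kappa\dot X\le\mu\kappa^2\bar\sigma^2-X,\qquad\limsup X\le\kappa^2\bar\sigma^2 .$$

The remainder $v_i=p_i-p_c-z_i$ solves $\dot v=-\mathcal Lv-D(v+z)$. By (4), (6) and $\kappa\le1$,
$$\frac d{dt}\langle|v|^2\rangle\le-2\operatorname{var}(v)-\langle\delta|v|^2\rangle+X\le-\frac\mu2\langle|v|^2\rangle+X .$$
Hence $V=\langle|v|^2\rangle+\kappa X$ satisfies
$$\dot V\le\frac\mu2\big(2\kappa^2\bar\sigma^2+\kappa X-V\big),$$
and (7) gives $\limsup V\le3\kappa^2\bar\sigma^2$. The triangle inequality now yields
$$\limsup\langle|p-p_c|^2\rangle\le(1+\sqrt3)^2\kappa^2\bar\sigma^2\le8\kappa^2\bar\sigma^2 .$$
Letting $\bar\sigma\downarrow\sigma_p$ proves (a). ∎

## Appendix E. Proofs of Propositions 1 and 2

All rotations are about one fixed axis, and all positions are zero. Let $Q$ have angle $\nu t$, and let the two targets have angles $r$ and $-r$ relative to $Q$. Denote the relative angles of the estimates by $\theta_1=x+z$ and $\theta_2=x-z$, and that of the running average by $x_c$. While both cameras view their targets,
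$$
\begin{aligned}
\dot x&=-\nu-\cos(r-z)\sin x,\\
\dot z&=\sin(r-z)\cos x-\frac{\sin2z}{2\kappa},\\
\dot x_c&=-\nu-\cos r\sin x_c .
\end{aligned}\tag{22}
$$

### E.1 Proof of Proposition 1

Take $\nu=0$ and $\cos r=\gamma$, and start all angles at zero. They remain in $[-r,r]$ under any visibility pattern.

If only camera 1 views its target, then $x_c\to r$. Also $\theta_1,\theta_2\to r$, because
$$\frac d{dt}\,\frac12\sum_i(\theta_i-r)^2=-(\theta_1-r)\sin(\theta_1-r)-\frac1k(\theta_1-\theta_2)\sin(\theta_1-\theta_2)$$
is negative on $[-r,r]^2\setminus\{(r,r)\}$.

For $j=1,2,\dots$, let only camera 1 view its target until $\theta_1,\theta_2,x_c$ are all within $1/j$ of $r$. Then let both cameras view their targets for a time $2/\gamma$. By continuous dependence on initial values, the ultimate error is at least the error at $t=2/\gamma$ of the solution of (22) starting from $x=x_c=r$, $z=0$. We estimate this solution.

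Put $a=\sin(r/2)$. The region $0<x\le r$, $0\le z\le r/2$ is invariant, and in it
$$\sin(r-z)\ge a,\qquad\cos(r-z)\ge\gamma+az .$$
Integrating the equations for $x_c$ and $x$ gives
$$\tan\frac{x_c}2=e^{-\gamma t}\tan\frac r2,\qquad\tan\frac x2\le\tan\frac{x_c}2\,\exp\Big(-a\int_0^tz\,d\tau\Big).$$

For $t\ge1/\gamma$, we have $\tan(x/2)\le1/e$. Hence $\cos x\ge3/4$ and $\dot z\ge3a/4-z/\kappa$. Since $\kappa\le1/4$, it follows that $z\ge\kappa a/2$ for $t\ge3/(2\gamma)$.

At $t=2/\gamma$, with $\Delta=\kappa a^2/(4\gamma)\le1$, we obtain
$$x_c-x\ge\tan\frac{x_c}2-\tan\frac x2\ge ae^{-2}(1-e^{-\Delta})\ge\frac{\kappa a^3}{8e^2\gamma}.$$
The mean square error at this time is at least $4\pi^{-2}\big(z^2+(x_c-x)^2\big)$, while $\sigma_R^2\le4\sin^2r\le16a^2$. Any level that is achieved is therefore at least
$$\frac{\kappa^2}{4\pi^2}\Big(\frac14+\frac{a^4}{64e^4\gamma^2}\Big).$$
If $\gamma\ge1/2$, the first term gives the claim. If $\gamma\le1/2$, the second does, since $a^2=(1-\gamma)/2\ge1/4$. ∎

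### E.2 Proof of Proposition 2

Let both cameras always view their targets, so that $R^*=Q$. Start from $x=z=0$, and take $\kappa<\min\{1/4,(\nu-\cos r)/2\}$.

Since $\sin(4\kappa)/(2\kappa)>1$, the strip $|z|\le2\kappa$ is invariant under (22). Hence
$$\dot x\le-\nu+\cos r+2\kappa<0 .$$
Both $\theta_1$ and $\theta_2$ tend to $-\infty$, which proves (a).

The equation for $x_c$ has no equilibrium and does not involve $\kappa$. Its solutions from $0$ and from $\pi/4$ are periodic modulo $2\pi$, have the same period, and never meet on the circle. The corresponding running averages thus stay at distance at least some $d_0>0$ that depends only on $r$ and $\nu$.

By the triangle inequality, the root mean square error from one of them is at least $d_0/2$ at arbitrarily large times. Since $\sigma_R^2\le4$, part (b) holds with $\varepsilon_0=d_0^2/16$. ∎
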